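# Efficiency Bounds for the Triple Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** The triple Lasso of Chetverikov, Sørensen and Tsyvinski corrects the double Lasso by a quadratic term weighted by a $p\times p$ matrix. We ask which matrix is best, and whether any other estimator can do better. For sparse Gaussian regression with an unknown Gram matrix and $p/n\to\kappa$, we find the minimax asymptotic variance for the treatment coefficient, including its constant. Apart from logarithmic transition windows, it takes only three values as the two sparsity indices vary: $1$, $1+\kappa$ and $1/(1-\kappa)$. Each is attained by the triple Lasso moment function with a suitable matrix. For $\kappa<1$, the largest uniform variance reduction that sparsity offers over least squares is therefore a fraction $\kappa$, $\kappa^2$ or $0$. If $N$ control vectors are observed in total and $p/N\to\kappa_0<1$, the third value becomes $1+\kappa/(1-\kappa_0)$.

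## 1 Introduction

Consider inference on a treatment coefficient when the number of controls $p$ is a fixed fraction $\kappa$ of the sample size $n$. Least squares needs no sparsity, but its variance is $1/(1-\kappa)$ times the variance available with a fixed number of controls. The double Lasso avoids this inflation if a nuisance vector has well under $\sqrt n$ nonzero coefficients. Chetverikov, Sørensen and Tsyvinski (2026), henceforth CST, propose a third option. Their triple Lasso subtracts from the double Lasso moment a quadratic term weighted by an estimate of the inverse Gram matrix.

CST keep only a few rows of that matrix, because the full matrix adds noise of order $\sqrt p/n$ (their Remark 2.3). In their simulations $p=n/2$, so this noise would change only the constant in the variance. This suggests treating the matrix as a free choice. The zero matrix gives the double Lasso, and the inverse sample Gram matrix gives least squares. Is something between the two ever optimal? Can moment functions of higher order improve on the best choice?

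Our first result is the efficiency bound over all estimators. Let $\underline s$ and $\bar s$ be the smaller and the larger of the sparsity indices of the treatment and outcome equations. With unit noise variances, the bound $V$ is as follows.

| Region | Condition, up to logarithms | $V$ | Efficient matrix |
|---|---|---|---|
| I | $\underline s\ll\sqrt n$ | $1$ | zero |
| II | $\underline s\gg\sqrt n,\ \ \bar s\sqrt{\underline s}\ll n$ | $1+\kappa$ | solution of program (3) below |
| III | $\underline s\gg\sqrt n,\ \ \bar s\sqrt{\underline s}\gg n$ | $1/(1-\kappa)$ | inverse sample Gram matrix |

The last value is infinite if $\kappa\ge1$. Outside Region I, the noise that CST remove is thus a cost that every uniformly valid procedure must pay. In Region III with $\kappa<1$, least squares is asymptotically minimax, even though a vanishing fraction of the coefficients is nonzero.

Our second result is that the triple Lasso moment function attains the bound whenever the bound is finite. No screening condition is needed, and higher-order moment functions cannot lower the worst-case variance. Our third result gives the bound when unlabeled controls are available or the inverse Gram matrix is sparse.

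Three lines of earlier work are closest to ours. The first concerns Region I. It includes Belloni, Chernozhukov and Hansen (2014), Zhang and Zhang (2014), and the efficiency theory of Janková and van de Geer (2018). That only the smaller index must lie below $\sqrt n$ was shown, under various conditions, by Javanmard and Montanari (2018) and Bradic et al. (2019). We claim no novelty for this region. The lower bounds of Cai and Guo (2017) and Javanmard and Montanari (2018) concern rates and require sparsity below $\sqrt p$.

The second line concerns proportional asymptotics. Celentano and Montanari (2021) use a second-order correction to obtain consistency when the Gram matrix is known or more than $p$ control vectors are observed. They note that sharp lower bounds above sparsity $\sqrt p$ are open. Chen, Liu and Mukherjee (2024) obtain $\sqrt n$-consistent moment estimators in similar settings. Verzelen and Gassiat (2018), Kong and Valiant (2018) and Lu (2026) study dense models with an unknown Gram matrix. Kolesár, Müller and Roelsgaard (2023) argue that the gain of sparsity-based estimators over least squares is limited by a factor of about $1-p/n$. We determine how much of that gain is attainable.

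The third line concerns higher-order corrections, beginning with Robins et al. (2008) and including Bonhomme et al. (2026) and Chernozhukov and Shi (2026). It is well known there that correcting $p$ directions adds variance of order $p/n^2$. Escanciano and Terschuur (2026) minimize variance among second-order orthogonal moments. Our bounds apply to all estimators, and they show when this cost is avoidable, when it is the exact cost, and when more must be paid.

Section 2 presents the estimators and the bound, and Section 3 gives the two extensions. All proofs are in the appendices.

### Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|A\|_{(k)}:=\max_{|S|\le k}\|A_{S,S}\|$. The relation $a_n\lesssim_P b_n$ means $a_n=O_P(b_n)$, and "whp" means with probability tending to one. Total variation distance is denoted by $\mathrm{TV}$. The standard normal density and distribution function are $\varphi$ and $\Phi$. A random symmetric matrix $B$ is *invariant* if $OBO^\top$ has the law of $B$ for every orthogonal $O$.

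## 2 Efficient Triple Lasso Estimators

### 2.1 Model and Estimation

We observe $n$ independent copies of $(X,D,Y)$, where $X\in\mathbb R^p$ and
$$
Y=D\beta_0+X^\top\theta_0+\varepsilon,\qquad D=X^\top\gamma_0+\nu. \tag{1}
$$
Let $\Sigma:=\mathrm E[XX^\top]$ and $\Theta:=\Sigma^{-1}$. A Lasso on $n'$ observations minimizes half the mean squared residual plus $K_0\sqrt{\log p/n'}$ times the $\ell_1$ norm, where $K_0$ is a sufficiently large constant.

Set aside $n_0:=\lfloor n/\log n\rfloor$ pilot observations. On these, compute the Lasso $\widehat\gamma$ of $D$ on $X$ and the Lasso $(\widetilde\beta,\widetilde\theta)$ of $Y$ on $(D,X)$, and let $\widehat\phi:=\widetilde\theta+\widetilde\beta\widehat\gamma$. Stack the other $m:=n-n_0$ observations into $\mathbf X,\mathbf D,\mathbf Y$. Put $\widehat{\boldsymbol\nu}:=\mathbf D-\mathbf X\widehat\gamma$ and $\widehat{\mathbf e}:=\mathbf Y-\mathbf X\widehat\phi$. For a symmetric matrix $M$, define
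$$
W(M):=I_m-\frac{\mathbf XM\mathbf X^\top}{m},\qquad
\widehat\beta(M):=\frac{\widehat{\mathbf e}^\top W(M)\widehat{\boldsymbol\nu}}{\widehat{\boldsymbol\nu}^\top W(M)\widehat{\boldsymbol\nu}},\qquad
\mathrm{se}(M):=\frac{\|W(M)\|_F}{\operatorname{tr}W(M)}. \tag{2}
$$
This is the single-fold estimator of CST, with $M$ in place of their row-sparsified estimate of $\Theta$. We use three choices of $M$.

The first is $M=0$. To allow very unequal sparsity indices, we implement it on the full sample and impose the trial value of $\beta_0$ in the outcome regression, as in Zhu and Bradic (2018). Let $\check\gamma$ and $\check\theta(b)$ be the full-sample Lasso estimators of $D$ and of $Y-bD$ on $X$. Then $\widehat\beta^{DL}$ is any minimizer over $[-2,2]$ of $|\Psi(b)|$, where
$$
\Psi(b):=\frac1n\sum_{i=1}^n(D_i-X_i^\top\check\gamma)\big(Y_i-bD_i-X_i^\top\check\theta(b)\big).
$$

The second choice, $\widehat M$, maximizes $\operatorname{tr}W$ over $W=W(M)$ subject to
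$$
\|W\|_F^2\le\operatorname{tr}W,\qquad \|W\|\le\log n,\qquad
\Big\|\frac{\mathbf X^\top W\mathbf X}{m}\Big\|_{(k)}\le\sqrt{\frac kn}\,\log n\quad\text{for all }k\le p. \tag{3}
$$
If (3) is infeasible, set $\widehat M=0$. This convex program uses neither $\Sigma$ nor the sparsity indices.

The third choice, available when $p<m$, is $M^{LS}:=(\mathbf X^\top\mathbf X/m)^{-1}$. It gives least squares on the $m$ observations.

**Remark 2.1.** For Gaussian controls and $M=c\Theta$,
$$
\mathrm E[\mathbf X^\top W\mathbf X/m]=\{1-c(1+(p+1)/m)\}\Sigma .
$$
The matrix that removes the second-order bias is therefore close to $\Theta/(1+\kappa)$. Without further structure, it cannot be estimated consistently in operator norm. We only need a version of it to be *feasible* in (3). This device is due to Javanmard and Montanari (2014), who used it for the first-order correction. Choosing a quadratic form of small Frobenius norm under bias constraints goes back to Rao (1971). ∎

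### 2.2 Asymptotic Theory

**Assumption 2.1.** For a fixed $C_0>1$: (1) $X\sim N(0,\Sigma)$, and the eigenvalues of $\Sigma$ lie in $[1/C_0,C_0]$; (2) $(\nu,\varepsilon)\sim N(0,I_2)$ independently of $X$; (3) $|\beta_0|\le1$, $\|\gamma_0\|\le C_0$, $\|\gamma_0\|_0\le s_\gamma$ and $\|\theta_0\|_0\le s_\theta$.

Let $\mathcal P_n$ be the set of distributions satisfying (1) and Assumption 2.1. The Gram matrix is unknown, and nonzero coefficients may be arbitrarily small. Write $\underline s:=\min(s_\gamma,s_\theta)$, $\bar s:=\max(s_\gamma,s_\theta)$ and $\ell_n:=(\log n)^7$.

**Assumption 2.2.** We have $p/n\to\kappa\in(0,\infty)$ and $1\le\underline s\le\bar s\le n/\ell_n$. Moreover, one of the following holds for all large $n$:

- Region I: $\underline s\le\sqrt n/\ell_n$.
- Region II: $\underline s\ge\sqrt n\,\ell_n$ and $\bar s\sqrt{\underline s}\le n/\ell_n$.
- Region III: $\underline s\ge\sqrt n\,\ell_n$ and $\bar s\sqrt{\underline s}\ge n\ell_n$.

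The bound on $\bar s$ makes the Lasso consistent. We have not optimized the power of the logarithm. We first give the distributions of the three estimators.

**Theorem 2.1.** *Under Assumptions 2.1 and 2.2, the following hold uniformly over $\mathcal P_n$.*

1. *In Region I, $\sqrt n(\widehat\beta^{DL}-\beta_0)\to_dN(0,1)$.*
2. *In Region II, $(\widehat\beta(\widehat M)-\beta_0)/\mathrm{se}(\widehat M)\to_dN(0,1)$ and $n\,\mathrm{se}(\widehat M)^2\le1+\kappa+o_P(1)$.*
3. *If $\kappa<1$, then $\sqrt n(\widehat\beta(M^{LS})-\beta_0)\to_dN(0,1/(1-\kappa))$.*

We say that a model has *efficiency bound* $V\in(0,\infty]$ if, for every $x>0$,
$$
\sup_{\widehat\beta}\ \inf_{P\in\mathcal P_n}P\big(\sqrt n\,|\widehat\beta-\beta_0|\le x\big)\ \longrightarrow\ 2\Phi\big(x/\sqrt V\big)-1. \tag{4}
$$
The supremum is over all estimators, with no regularity or unbiasedness requirement. For finite $V$, the shortest uniformly valid 95% interval of fixed length has half-length $(1.96+o(1))\sqrt{V/n}$. The next theorem is our main result.

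**Theorem 2.2.** *Under Assumptions 2.1 and 2.2, the efficiency bound is*
$$
V=\begin{cases}1&\text{in Region I},\\ 1+\kappa&\text{in Region II},\\ 1/(1-\kappa)&\text{in Region III if }\kappa<1,\\ \infty&\text{in Region III if }\kappa\ge1.\end{cases}
$$

For $\kappa<1$, the ratios of the bound to the least squares variance are $1-\kappa$, $1-\kappa^2$ and $1$. At $p=n/2$, the three bounds are $1$, $1.5$ and $2$. At $p=n/5$, sparsity can reduce the variance by 20%, 4% and 0%, respectively. With equal indices, the transitions occur near $n^{1/2}$ and $n^{2/3}$.

Since $1/(1-\kappa)=1+\kappa+\kappa^2+\cdots$, one might expect a region for each partial sum, corresponding to each order of orthogonality. Theorem 2.2 shows that, outside the logarithmic window, all terms after the second enter together.

**Remark 2.2.** The second boundary arises in two different ways. For the upper bound, the two estimation errors have norms about $\sqrt{\underline s/n}$ and $\sqrt{\bar s/n}$, and (3) contributes a further factor $\sqrt{\bar s/n}$. The product is below $n^{-1/2}$ when $\bar s\sqrt{\underline s}\ll n$. For the lower bound, we tilt the signs of one coefficient vector in a direction that depends on the other vector and on $\Sigma$. The required tilt is about $n/(\bar s\sqrt{\underline s})$, and it defines a probability distribution when $\bar s\sqrt{\underline s}\gg n$. ∎

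**Remark 2.3.** There is no conflict with Theorem 2.1 of CST, which has no variance inflation. Their Assumption 2.6 forces $s_\gamma=o(\sqrt n)$, so Regions II and III lie outside their theory. In other respects our setting is narrower than theirs, because we assume Gaussian controls and Gaussian homoskedastic noise. We also leave the transition windows open, and we do not know whether the bound in Region II can be attained in polynomial time without further information on $\Sigma$. ∎

## 3 Extensions

We now determine the value of two kinds of additional information about the Gram matrix.

### 3.1 Unlabeled Controls

Suppose that we also observe $N-n\ge0$ independent copies of $X$, and that $p/N\to\kappa_0\in[0,\kappa]$. Let $\mathbf X_+$ contain all $N-n_0$ control vectors outside the pilot sample. For $\kappa_0<1$, define
$$
S:=\mathbf X_+^\top\mathbf X_+,\qquad H:=\mathbf XS^{-1}\mathbf X^\top,\qquad M_+:=m\,\frac{\operatorname{tr}H}{\operatorname{tr}H^2}\,S^{-1}.
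$$
By Lemma B.4, $M_+$ is asymptotically the inverse of the pooled sample Gram matrix divided by $1+\kappa-\kappa_0$. It equals $M^{LS}$ when $N=n$.

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, the efficiency bounds in Regions I and II remain $1$ and $1+\kappa$. In Region III, the bound is infinite if $\kappa_0\ge1$. If $\kappa_0<1$, it is*
$$
V=1+\frac{\kappa}{1-\kappa_0},
$$
*and $\sqrt n(\widehat\beta(M_+)-\beta_0)\to_dN(0,V)$ uniformly over $\mathcal P_n$.*

Unlabeled controls thus have no first-order minimax value in Regions I and II. In Region III, they can remove all of the variance inflation except the term $\kappa$.

### 3.2 Structured Gram Matrices

**Theorem 3.2.** *Let Assumptions 2.1 and 2.2 hold in Region II or III, and restrict $\Sigma$ to a class that contains $I_p$. Suppose that a symmetric estimator $\widehat\Theta$, computed from the controls, satisfies $\|\widehat\Theta-\Theta\|\lesssim_Pr_n$ uniformly over this class, where $r_n\sqrt{s_\gamma s_\theta}\log^2n=o(\sqrt n)$. Then the efficiency bound is $1+\kappa$, and uniformly over the restricted model,*
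$$
\sqrt n\Big\{\widehat\beta\Big(\frac{\widehat\Theta}{1+p/m}\Big)-\beta_0\Big\}\to_dN(0,1+\kappa).
$$

Suppose that the rows of $\Theta$ have boundedly many nonzero entries, as in the simulations of CST. A symmetrized node-wise Lasso then gives $r_n=\sqrt{\log p/n}$ (Sun and Zhang, 2013), and the condition on $r_n$ holds automatically. In this case an efficient triple Lasso keeps every row of the node-wise estimator and divides it by $1+p/m$.

## Appendix A: Proofs of the Theorems

For the upper bounds we argue along an arbitrary sequence of distributions in $\mathcal P_n$, which gives uniformity. Put
$$
\delta_1:=\gamma_0-\widehat\gamma,\qquad \delta_2:=\theta_0-\widetilde\theta+(\beta_0-\widetilde\beta)\widehat\gamma .
$$
Then $\widehat{\boldsymbol\nu}=\boldsymbol\nu+\mathbf X\delta_1$ and $\widehat{\mathbf e}-\beta_0\widehat{\boldsymbol\nu}=\boldsymbol\varepsilon+\mathbf X\delta_2$. Since $\|\gamma_0\|\le C_0$, the eigenvalues of the covariance matrix of $(D,X)$ are bounded and bounded away from zero. Lemma B.1 therefore gives, whp,
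$$
\|\delta_1\|\lesssim\sqrt{s_\gamma/n}\,\log n,\qquad\|\delta_2\|\lesssim\sqrt{s_\theta/n}\,\log n,\qquad\|\delta_1\|_0+\|\delta_2\|_0\lesssim\bar s. \tag{5}
$$
We use throughout that the singular values of an $a\times b$ standard Gaussian matrix with $a\ge b$ lie whp in $[\sqrt a-\sqrt b-o(\sqrt a),\ \sqrt a+\sqrt b+o(\sqrt a)]$.

### Proof of Theorem 2.1

*Part 1.* In this part, bold symbols have $n$ rows and $\lambda:=K_0\sqrt{\log p/n}$. Whp, $\|\mathbf X^\top\boldsymbol\nu/n\|_\infty$ and $\|\mathbf X^\top\boldsymbol\varepsilon/n\|_\infty$ are at most $\lambda/8$. Since
$$
\mathbf Y-b\mathbf D=\mathbf X\{\theta_0+(\beta_0-b)\gamma_0\}+\boldsymbol\varepsilon+(\beta_0-b)\boldsymbol\nu,
$$
Lemma B.1 gives $\|\check\theta(b)\|_0\lesssim\bar s$ simultaneously for all $|b|\le2$.

Let $\check{\boldsymbol\nu}:=\mathbf D-\mathbf X\check\gamma$. The Lasso optimality conditions give $\|\mathbf X^\top\check{\boldsymbol\nu}/n\|_\infty\le\lambda$. Lasso fitted values are 1-Lipschitz in the response. Together with the sparse eigenvalue bound, this yields
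$$
\frac{|\check{\boldsymbol\nu}^\top\mathbf X\{\check\theta(b)-\check\theta(\beta_0)\}|}{n}\lesssim\lambda\sqrt{\bar s}\,\|\check\theta(b)-\check\theta(\beta_0)\|\lesssim\lambda\sqrt{\bar s}\,|b-\beta_0|\frac{\|\mathbf D\|}{\sqrt n}.
$$
Also, $\check{\boldsymbol\nu}^\top\mathbf D/n=\check{\boldsymbol\nu}^\top\boldsymbol\nu/n+O(\lambda\|\gamma_0\|_1)=1+o_P(1)$. Hence, uniformly in $b$,
$$
\Psi(b)=\Psi(\beta_0)-(b-\beta_0)(1+o_P(1)). \tag{6}
$$

With $\Delta_1:=\gamma_0-\check\gamma$ and $\Delta_2:=\theta_0-\check\theta(\beta_0)$, we have
$$
n\Psi(\beta_0)=\boldsymbol\nu^\top\boldsymbol\varepsilon+\boldsymbol\varepsilon^\top\mathbf X\Delta_1+\boldsymbol\nu^\top\mathbf X\Delta_2+\Delta_1^\top\mathbf X^\top\mathbf X\Delta_2 .
$$
Here $\Delta_1$ is a function of $(\mathbf X,\boldsymbol\nu)$ and $\Delta_2$ is a function of $(\mathbf X,\boldsymbol\varepsilon)$. The two middle terms are therefore $O_P(\sqrt{\bar s\log p})=o_P(\sqrt n)$. The optimality conditions give $\|\mathbf X^\top\mathbf X\Delta_j/n\|_\infty\le2\lambda$ for $j=1,2$. The last term is thus at most $2n\lambda\min_j\|\Delta_j\|_1\lesssim\underline s\log p=o(\sqrt n)$ in absolute value.

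Since $\Psi$ is continuous, (6) shows that it has a zero in $[-2,2]$ whp. Every such zero equals $\beta_0+\boldsymbol\nu^\top\boldsymbol\varepsilon/n+o_P(n^{-1/2})$, which proves the claim.

*Part 2.* Let $G:=\Theta^{1/2}\mathbf X^\top\mathbf X\Theta^{1/2}/m$, $c_*:=\operatorname{tr}G/\operatorname{tr}G^2$ and $W_*:=W(c_*\Theta)$. The Wishart moment formulas and the Gaussian Poincaré inequality give $\operatorname{tr}G=p+O_P(1)$ and $\operatorname{tr}G^2=p(1+p/m)+O_P(1)$. Thus $c_*=(1+p/m)^{-1}+O_P(1/n)$, $\|W_*\|\lesssim_P1$, and
$$
\|W_*\|_F^2=\operatorname{tr}W_*=m-c_*\operatorname{tr}G=\frac{n}{1+\kappa}+o_P(n). \tag{7}
$$
Moreover,
$$
\mathbf X^\top W_*\mathbf X/m=\Sigma^{1/2}(G-c_*G^2)\Sigma^{1/2}, \tag{8}
$$
where $G-c_*G^2$ is invariant, has trace zero, and has norm $O_P(1)$. By Lemma B.2, $W_*$ is feasible in (3) whp.

The solution $W=W(\widehat M)$ therefore satisfies $\operatorname{tr}W\ge\operatorname{tr}W_*$ whp, so that $n\,\mathrm{se}(\widehat M)^2\le n/\operatorname{tr}W\le1+\kappa+o_P(1)$. By (3) and (5),
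$$
|\delta_2^\top\mathbf X^\top W\mathbf X\delta_1|\lesssim_P\bar s\sqrt{\underline s/n}\,\log^3n=o(\sqrt n).
$$
Lemma B.3 completes the argument.

*Part 3* is the case $N=n$ of Step 1 in the next proof. ∎

### Proof of Theorems 2.2 and 3.1

Theorem 2.2 is the case $N=n$ of Theorem 3.1, so we prove the latter. Attainment in Regions I and II follows from Parts 1 and 2 above. Step 1 proves attainment in Region III, and Steps 2–5 prove the lower bounds.

**Step 1: attainment.** Let $\kappa_0<1$ and $c:=\operatorname{tr}H/\operatorname{tr}H^2$, so that $W:=W(M_+)=I_m-cH$. By Lemma B.4, $\|W\|\lesssim_P1$ and
$$
\|W\|_F^2=\operatorname{tr}W=m-\frac{(\operatorname{tr}H)^2}{\operatorname{tr}H^2}=n\,\frac{1-\kappa_0}{1+\kappa-\kappa_0}+o_P(n)=\frac nV+o_P(n). \tag{9}
$$
In the notation of that lemma, $\mathbf X^\top W\mathbf X=S^{1/2}BS^{1/2}$ with $B:=U^\top U-c(U^\top U)^2$. The matrix $B$ is invariant and independent of $(S,\delta_1,\delta_2)$. It has trace zero and norm $O_P(p/N)$. Since $\|S\|\lesssim_PN$, Lemma B.2 gives
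$$
\delta_2^\top\mathbf X^\top W\mathbf X\delta_1\lesssim_P\sqrt p\,\|\delta_1\|\|\delta_2\|=o_P(\sqrt n).
$$
Lemma B.3 now gives the asserted limit.

**Step 2: a prior for the Gram matrix.** From here on, $\mathbf X$ has $n$ rows and $\mathbf X_+$ has all $N$ rows.

In Region III it suffices to treat $0<\kappa_0<1$. If $\kappa_0=0$, the construction for Region II applies and gives $1+\kappa$. If $\kappa_0\ge1$, use only $p'$ of the controls, with $p'/N\to\kappa_0'<1$, and make the others independent standard normal variables with zero coefficients. Then let $\kappa_0'\uparrow1$.

Fix $\eta>0$. We construct a prior for $\Sigma$ and a symmetric matrix $A=A(\Sigma)$ such that $\bar A:=\mathrm E[A\mid\mathbf X_+]$ satisfies
$$
\frac1n\Big\|I_n-\frac{\mathbf X\bar A\mathbf X^\top}{n}\Big\|_F^2\le\frac1V+\eta+o_P(1). \tag{10}
$$
In Region I, take $\Sigma=I_p$ and $A=0$. In Region II, take $\Sigma=I_p$ and $A=I_p/(1+\kappa)$. Then (10) follows as in (7).

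In Region III, let $\Theta$ be the sample second-moment matrix of $LN$ standard normal vectors. For a large fixed integer $L$, the eigenvalues of $\Sigma$ lie in $[1/C_0,C_0]$ whp. The eigenvalues of $\widehat\Sigma_+:=\mathbf X_+^\top\mathbf X_+/N$ then lie whp in a fixed compact subset of $(0,\infty)$. Put $R:=(L+1)(LI_p+\widehat\Sigma_+)^{-1}$.

By the Weierstrass theorem, for any $\eta'>0$ there is a fixed polynomial $q$ such that, whp,
$$
\big\|q(R)-\widehat\Sigma_+^{-1}/(1+\kappa-\kappa_0)\big\|\le\eta'.
$$
Lemma B.5 supplies an invariant $A$ with $\bar A=q(R)$. For small $\eta'$, (10) follows from Lemma B.4 with $m=n$, by the calculation in (9).

In all three regions, $\|A\|$ and $\|\bar A\|$ are whp bounded by a constant. Moreover, for every fixed matrix $T$,
$$
\operatorname{var}\{\operatorname{tr}(AT)\mid\mathbf X_+\}\lesssim\|T\|^2. \tag{11}
$$

**Step 3: a prior for the coefficients.** Choose a constant $K$ such that $Q:=\mathbf X/(K\sqrt n)$ satisfies $\|Q\|\le1$ whp, and work on this event. Fix $t\in\mathbb R$, and put $\beta_0:=t/\sqrt n$ and $C:=-\beta_0K^2A$.

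In Regions II and III, $C$ is whp admissible in the sense of Lemma B.6. In Region III, this follows from Lemma B.2 with $k=2$, applied to the traceless part $B$ of $\sqrt p\,C$ and to the traceless part of $B^2$. Given $\Sigma$, draw $(g,h)$ from Lemma B.6 independently of $\mathbf X_+$, and set
$$
\gamma_0:=g/(K\sqrt n),\qquad\theta_0:=h/(K\sqrt n).
$$
If $C$ is not admissible, set $g=h=0$. In Region I, set $g=h=u=v=0$. The resulting distribution belongs to $\mathcal P_n$ whp.

Write $\boldsymbol\nu=Q\xi+\nu^\circ$ and $\boldsymbol\varepsilon=Q\zeta+\varepsilon^\circ$. Here $\xi,\zeta\sim N(0,I_p)$ and $\nu^\circ,\varepsilon^\circ\sim N(0,I_n-QQ^\top)$ are independent given the controls and the parameters. Then
$$
(\mathbf D,\ \mathbf Y-\beta_0\mathbf D)=\big(Q(g+\xi)+\nu^\circ,\ Q(h+\zeta)+\varepsilon^\circ\big).
$$
Apply Lemma B.6 conditionally on $(\Sigma,\mathbf X_+)$. At a cost of $o(1)$ in total variation, we may generate the data as
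$$
\mathbf D=Qu+\boldsymbol\nu,\qquad\mathbf Y=\beta_0\mathbf D+Qv+QC\xi+\boldsymbol\varepsilon,
$$
where $(u,v)$ is independent of all the other underlying variables.

We now reveal $(u,v)$ to the statistician, which can only help. The data then consist of $\mathcal O:=(\mathbf X_+,u,v,\boldsymbol\nu)$, whose law does not depend on $t$, and of
$$
y:=\mathbf Y-Qv=\beta_0d+\beta_0f+\boldsymbol\varepsilon .
$$
With $z:=Q^\top\boldsymbol\nu$ and $\Delta:=A-\bar A$, the two vectors in this display are
$$
d:=Qu+\Big(I_n-\frac{\mathbf X\bar A\mathbf X^\top}{n}\Big)\boldsymbol\nu,\qquad f:=-K^2Q\{A(\xi-z)+\Delta z\}.
$$
The vector $d$ is a function of $\mathcal O$, and $\boldsymbol\varepsilon$ is independent of $(\mathcal O,f)$. By (10), Chebyshev's inequality and $\|u\|=o_P(\sqrt p)$,
$$
\|d\|^2/n\le1/V+\eta+o_P(1). \tag{12}
$$

**Step 4: the term $\beta_0f$ cannot be detected.** Given $\mathcal O$, the matrix $A$ has its conditional law given $\mathbf X_+$, and $\xi-z\sim N(0,I_p-Q^\top Q)$ independently of $A$. Let $\tilde f$ be a conditionally independent copy of $f$, built from $(\tilde A,\tilde\xi)$.

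Each term of $f^\top\tilde f$ that contains $\xi-z$ or $\tilde\xi-z$ is conditionally centered Gaussian with variance $O_P(n)$. The remaining term is $K^4\boldsymbol\nu^\top T\boldsymbol\nu$, where $T:=Q\Delta Q^\top Q\tilde\Delta Q^\top$. This matrix is independent of $\boldsymbol\nu$ and has norm $O_P(1)$, so $\boldsymbol\nu^\top T\boldsymbol\nu=\operatorname{tr}T+O_P(\sqrt n)$. Given $(\mathbf X_+,\tilde\Delta)$, the trace has mean zero, and its variance is $O_P(1)$ by (11). Hence
$$
\beta_0^2f^\top\tilde f=o_P(1),\qquad\|\beta_0f\|=O_P(1).
$$

For a constant $K'$, let $F:=\beta_0f\,\mathbf 1\{\|\beta_0f\|\le K'\}$, and define $\tilde F$ in the same way. Given $\mathcal O$, the $\chi^2$ divergence of the law of $F+\boldsymbol\varepsilon$ from $N(0,I_n)$ equals $\mathrm E[\exp(F^\top\tilde F)\mid\mathcal O]-1$. Its expectation tends to zero by bounded convergence. Letting $K'\to\infty$, we may replace $y$ by $\beta_0d+\boldsymbol\varepsilon$ at a cost of $o(1)$ in total variation.

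**Step 5: conclusion.** Give $t$ the prior $N(0,\sigma^2)$. The errors in Steps 3 and 4 are bounded and vanish for each $t$, so their averages over $t$ vanish too. In the final experiment, the posterior of $t$ is normal with precision $\sigma^{-2}+\|d\|^2/n$. No interval of half-length $x$ has larger posterior probability than the centered one. By (12), the limit superior of the left side of (4) is at most
$$
2\Phi\big(x\sqrt{\sigma^{-2}+1/V+\eta}\big)-1 .
$$
Let $\sigma\to\infty$ and $\eta\to0$. ∎

### Proof of Theorem 3.2

The lower bound $1+\kappa$ was obtained above with $\Sigma=I_p$, and that construction is valid in both regions. For attainment, let $W:=W(\widehat\Theta/(1+p/m))$, and let $W_*$ be as in (7). Then $\|W-W_*\|\lesssim_Pr_n+1/n=o(1)$. Hence $\operatorname{tr}W$ and $\|W\|_F^2$ both equal $n/(1+\kappa)+o_P(n)$. By (5), (8) and Lemma B.2,
$$
\delta_2^\top\mathbf X^\top W\mathbf X\delta_1\lesssim_P(\sqrt n+nr_n)\|\delta_1\|\|\delta_2\|=o_P(\sqrt n).
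$$
Lemma B.3 gives the claim. ∎

## Appendix B: Auxiliary Lemmas

The first lemma collects known results of Bickel, Ritov and Tsybakov (2009), Belloni and Chernozhukov (2013), and Rudelson and Zhou (2013).

**Lemma B.1.** *Let $\mathbf Z$ have $n'$ independent centered Gaussian rows in $\mathbb R^{p'}$, whose covariance eigenvalues are bounded and bounded away from zero. Suppose that $k\log p'=o(n')$. Then, whp over $\mathbf Z$, the sparse eigenvalues of $\mathbf Z^\top\mathbf Z/n'$ of order any fixed multiple of $k$ are bounded and bounded away from zero. Moreover, for every response $\mathbf Zb+e$ with $\|b\|_0\le k$ and $\|\mathbf Z^\top e/n'\|_\infty\le\lambda/2$, the Lasso with penalty $\lambda$ satisfies*
$$
\|\widehat b-b\|\lesssim\sqrt k\lambda,\qquad\|\widehat b-b\|_1\lesssim k\lambda,\qquad\|\widehat b\|_0\lesssim k .
$$

**Lemma B.2.** *Let $B$ be an invariant $p\times p$ matrix with trace zero. If $(x,y)$ is independent of $B$, then $x^\top By\lesssim_P\|B\|\|x\|\|y\|/\sqrt p$. If $T$ is a deterministic $p\times p$ matrix, then whp, simultaneously for all $k\le p$,*
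$$
\|T^\top BT\|_{(k)}\lesssim\|T\|^2\|B\|\sqrt{k\log p/p}.
$$

*Proof.* Conjugate $B$ by an independent uniform orthogonal matrix, and condition on $B$. The function $w\mapsto w^\top Bw$ has mean zero on the unit sphere and is $2\|B\|$-Lipschitz there. Concentration on the sphere gives $P(|x^\top Bx|>r\|B\|\|x\|^2)\le2e^{-cpr^2}$. Polarization yields the first claim. The second follows from a union bound over $k$, over at most $p^k$ supports, and over a $1/4$-net of at most $9^k$ points for each support. ∎

**Lemma B.3.** *Let $W=W(M)$ be a function of the controls. Suppose that $\|W\|\lesssim_P\log n$, that $\operatorname{tr}W\ge cn$ whp for some $c>0$, and that $\delta_2^\top\mathbf X^\top W\mathbf X\delta_1=o_P(\sqrt n)$. Then $(\widehat\beta(M)-\beta_0)/\mathrm{se}(M)\to_dN(0,1)$.*

*Proof.* We have
$$
\widehat\beta(M)-\beta_0=\frac{(\boldsymbol\varepsilon+\mathbf X\delta_2)^\top W(\boldsymbol\nu+\mathbf X\delta_1)}{(\boldsymbol\nu+\mathbf X\delta_1)^\top W(\boldsymbol\nu+\mathbf X\delta_1)}.
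$$
By (5), $\|W\mathbf X\delta_j\|=o_P(\sqrt n)$ for $j=1,2$, and these vectors are independent of $(\boldsymbol\nu,\boldsymbol\varepsilon)$. The numerator is therefore $\boldsymbol\varepsilon^\top W\boldsymbol\nu+o_P(\sqrt n)$. The denominator is $\boldsymbol\nu^\top W\boldsymbol\nu+o_P(n)=(1+o_P(1))\operatorname{tr}W$.

Given $(W,\boldsymbol\nu)$, we have $\boldsymbol\varepsilon^\top W\boldsymbol\nu\sim N(0,\|W\boldsymbol\nu\|^2)$. Finally, $\|W\|_F^2\ge(\operatorname{tr}W)^2/m\ge c^2n$ whp, and
$$
\|W\boldsymbol\nu\|^2/\|W\|_F^2=1+O_P(\|W\|/\|W\|_F)=1+o_P(1). \qquad∎
$$

**Lemma B.4.** *Let $\mathbf X_+$ have $N_+$ independent $N(0,\Sigma)$ rows, and let $\mathbf X$ consist of the first $m$ of them. Suppose that $p/m\to\kappa$ and $\bar\kappa:=p/N_+\to\kappa_0<1$. Put $S:=\mathbf X_+^\top\mathbf X_+$, $U:=\mathbf XS^{-1/2}$ and $H:=UU^\top$. Then $U$ is independent of $S$, the matrix $U^\top U$ is invariant, and*
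$$
\|H\|\lesssim_P\bar\kappa,\qquad\frac{\operatorname{tr}H}{m\bar\kappa}\to_P1,\qquad\frac{\operatorname{tr}H^2}{m\bar\kappa^2}\to_P\frac{1+\kappa-\kappa_0}{\kappa}.
$$

*Proof.* The law of $\mathbf X_+$ is unchanged by orthogonal transformations on the left. Hence $U_+:=\mathbf X_+S^{-1/2}$ is a uniform orthonormal frame independent of $S$, which gives the first two claims. For the rest we may take $\Sigma=I_p$. Then $\|H\|\le\|\mathbf X\|^2\|S^{-1}\|\lesssim_P\bar\kappa$.

The matrix $H$ is the leading block of the uniform projection $\Pi:=U_+U_+^\top$, and $\Pi_{ii}\sim\mathrm{Beta}(p/2,(N_+-p)/2)$. Given $\Pi_{ii}$, the rest of row $i$ is uniform on a sphere of squared radius $\Pi_{ii}(1-\Pi_{ii})$. The share of this squared radius that falls in the block is $\mathrm{Beta}((m-1)/2,(N_+-m)/2)$, or one if $N_+=m$.

A beta variable whose first parameter diverges, divided by its mean, tends to one in $L^2$. Thus $\Pi_{ii}/\bar\kappa\to1$ and $\sum_{j\le m}\Pi_{ij}^2/\bar\kappa^2\to1+(1-\kappa_0)/\kappa$ in $L^1$. Averaging over $i\le m$ completes the proof. ∎

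The next lemma finds functions of the parameter with prescribed posterior means. It applies the familiar use of independent blocks to estimate matrix powers, followed by Rao–Blackwellization, to the posterior distribution.

**Lemma B.5.** *Consider the prior of Step 2 in Region III, with $N\asymp p$. For every fixed polynomial $q$, there is an invariant matrix $A=A(\Theta)$ that satisfies $\mathrm E[A\mid\mathbf X_+]=q(R)$ and (11). Its norm is bounded by a constant whenever $\|\Theta\|\le C_0$.*

*Proof.* Constants are trivial, so by linearity it suffices to treat $q(R)=R^k$ with $k\ge1$. By Wishart conjugacy, given $\mathbf X_+$, the matrix $\Theta$ is distributed as the sample second-moment matrix of $N':=(L+1)N$ independent $N(0,R)$ vectors. Note that $\|R\|\le2$.

Take $k$ disjoint groups of $\lfloor N'/k\rfloor$ of these vectors, with sample second-moment matrices $G_1,\dots,G_k$. Define
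$$
A(\Theta):=\mathrm E[G_1\cdots G_k\mid\Theta].
$$
By sufficiency, this function does not depend on $R$. It commutes with orthogonal conjugation. It is symmetric because the order of the groups can be reversed. Since $0\preceq G_j\preceq2k\Theta$, its norm is at most $(2k\|\Theta\|)^k$. Independence of the groups gives $\mathrm E[A\mid\mathbf X_+]=R^k$.

For (11), condition on $\mathbf X_+$. Write $\operatorname{tr}(G_1\cdots G_kT)=\operatorname{tr}(G_jT_j)$, where $T_j$ does not involve $G_j$. By the Jensen and Efron–Stein inequalities,
$$
\operatorname{var}\{\operatorname{tr}(AT)\}\le\sum_{j=1}^k\frac{2\|R\|^2\,\mathrm E\|T_j\|_F^2}{\lfloor N'/k\rfloor}\lesssim\|T\|^2 .
$$
The last step uses $\|T_j\|_F^2\le p\|T\|^2\prod_{i\ne j}\|G_i\|^2$ and $\mathrm E\|G_i\|^2\lesssim1$. ∎

The final lemma shows that sparse vectors can imitate a prescribed correlation between two Gaussian noise vectors. Its proof uses a conditional version of the second-moment method for sparse detection (see Ingster, Tsybakov and Verzelen, 2010).

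Fix a constant $K_1$. Call a symmetric matrix $C=(cI_p+B)/\sqrt p$ *admissible* if
$$
|c|\le K_1,\qquad\|B\|\le K_1,\qquad\max_{i,j}|B_{ij}|+\max_{i\ne j}|(B^2)_{ij}|\le K_1\frac{\log p}{\sqrt p},
$$
and, in Region II, $B=0$.

**Lemma B.6.** *Let Assumption 2.2 hold in Region II or III, and let $\xi,\zeta$ be independent $N(0,I_p)$ vectors. There are a random pair $(u,v)$ whose law does not depend on $C$ and, for every admissible $C$, a random pair $(g,h)$, both independent of $(\xi,\zeta)$, with the following properties. Uniformly in $C$, we have $\|g\|_0\le s_\gamma$ and $\|h\|_0\le s_\theta$ whp, all four vectors have norm $o_P(\sqrt p)$, and*
$$
\mathrm{TV}\big\{(g+\xi,\ h+\zeta),\ (u+\xi,\ v+\zeta+C\xi)\big\}\to0 .
$$

*Proof.* **Step 1: reduction.** Let $(\xi_C,\zeta_C)$ be centered Gaussian with identity marginal covariances and cross-covariance $C$. The covariance of $(\xi,\zeta+C\xi)$ differs from this by $C^2$ in one block, and $\|C^2\|_F\lesssim p^{-1/2}$. By Pinsker's inequality, we may use $(u+\xi_C,v+\zeta_C)$ as the target interchangeably.

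In this form the claim is symmetric in the two vectors, so assume that $s_\gamma=\underline s$. The claim is also additive: the sum of independent solutions for $C_1$ and $C_2$, divided by $\sqrt2$, is a solution for $(C_1+C_2)/2$. After enlarging $K_1$, it suffices to treat two cases, each with half of the sparsity budgets:

- Case 1: $C=cI_p/\sqrt p$.
- Case 2: $C=B/\sqrt p$, in Region III.

**Step 2: construction.** Put
$$
\tau:=(\log p)^{-2},\qquad\pi_1:=\frac{\underline s}{4p},\qquad\pi_2:=\frac{\bar s}{4p},\qquad\rho:=\pi_1\tau^2 .
$$
Since $\underline s\ge\sqrt n\,\ell_n$,
$$
\sqrt p\,\rho/\log p\to\infty. \tag{13}
$$
Let $u$ have independent coordinates that equal $\pm\tau$ with probability $\pi_1/2$ each and are zero otherwise. Set $g:=u$ and $a(u):=Cu/\rho$.

For $a\in\mathbb R^p$, we define a vector $v^a$ with mean $a$. In Case 1, $v^a:=a$. In Case 2, we require $\|a\|_\infty\le\pi_2\tau$. The coordinates of $v^a$ are then independent, equal $\pm\tau$ with probabilities $(\pi_2\pm a_j/\tau)/2$, and are zero otherwise. In both cases, let $v:=v^0$, independently of $u$.

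Let $\mathcal G$ be the event that $\|u\|_0\le\underline s/2$ and, in Case 2, that $\|a(u)\|_\infty\le\pi_2\tau$. Given $u$, draw $h$ as $v^{a(u)}$ on $\mathcal G$, and set $h=0$ otherwise.

The event $\mathcal G$ holds whp. Indeed, in Case 2, Hoeffding's inequality conditional on the support of $u$ gives $\|Bu\|_\infty\le\tau\sqrt{\underline s/p}\,\log^2p$ whp. Then
$$
\|a(u)\|_\infty\le\frac{4\log^2p}{\tau\sqrt{\underline s}}\le\frac{\bar s\tau}{4p}=\pi_2\tau,
$$
because $\bar s\sqrt{\underline s}\ge16p\log^6p$ in Region III for large $n$. The sparsity and norm claims follow from binomial concentration and, in Case 1, from $\|a(u)\|^2\lesssim1/\rho=o(p)$ on $\mathcal G$.

Let $F_a$ be the law of $v^a+\zeta$, and let $L_a:=dF_a/dF_0$. In $L^2(F_0)$,
$$
\langle L_a,L_{a'}\rangle=\begin{cases}\exp(a^\top a')&\text{in Case 1},\\ \prod_j(1+\omega a_ja_j')&\text{in Case 2}.\end{cases}
$$
In Case 2, with $f_0\ge3\varphi/4$ the density of $v_1+\zeta_1$,
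$$
\omega:=\int\frac{\{\varphi(y-\tau)-\varphi(y+\tau)\}^2}{4\tau^2f_0(y)}\,dy\le\frac43\,\frac{\sinh\tau^2}{\tau^2}\le2 .
$$
In Case 1, set $\omega:=1$. In both cases, $0\le\langle L_a,L_{a'}\rangle\le\exp(\omega a^\top a')$.

**Step 3: the conditional law of $u$.** Let $x:=u+\xi$ and $a_*:=Cx$. Whp, $\|x\|_\infty\le\log p$, $\|x\|^2\le2p$ and $P(\mathcal G\mid x)=1-o(1)$. Also whp, $\|a_*\|_\infty\le\log p/\sqrt p\le\pi_2\tau$. Condition on such an $x$, and note that $\|a_*\|\lesssim1$.

The coordinates of $u$ remain independent, with
$$
P(u_j=\pm\tau\mid x)=\frac{(\pi_1/2)\,e^{\pm\tau x_j-\tau^2/2}}{1-\pi_1+\pi_1e^{-\tau^2/2}\cosh(\tau x_j)} .
$$
Since $\tau\|x\|_\infty\to0$, we have, uniformly in $j$,
$$
\mathrm E[u_j^2\mid x]\le2\rho,\qquad\mu_j:=\mathrm E[u_j\mid x]/\rho=x_j(1+o(1)).
$$
In particular, $\|C\mu-a_*\|=o(1)$. Applying $e^y\le1+y+y^2$ for $|y|\le1$ to the centered coordinates gives
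$$
\mathrm E[\exp(l^\top u)\mid x]\le\exp\big(\rho\,l^\top\mu+2\rho\|l\|^2\big)\qquad\text{whenever }\tau\|l\|_\infty\le1/2. \tag{14}
$$

**Step 4: second moments.** Let $\bar L:=\mathrm E[\mathbf 1_{\mathcal G}L_{a(u)}\mid x]$ and $\alpha:=\omega\|a_*\|^2$. Let $\tilde u$ be a conditionally independent copy of $u$.

Fix $\tilde u$ in $\mathcal G$, so that $\|\tilde u\|^2\le2p\rho$, and take $l:=\omega C^2\tilde u/\rho^2$. The diagonal entries of $C^2$ are $O(1/p)$, and its other entries are $O(p^{-3/2}\log p)$. By (13),
$$
\tau\|l\|_\infty\lesssim\frac{\tau^2}{p\rho^2}+\frac{\log p}{\sqrt p\,\rho}\to0,\qquad\rho\|l\|^2\lesssim\frac1{p\rho^2}\to0 .
$$
By (14), the average of $\exp\{\omega a(u)^\top a(\tilde u)\}$ over $u$ is at most $\exp(\tilde l^\top\tilde u+o(1))$, where $\tilde l:=\omega C^2\mu/\rho$. Since $\|\tilde l\|\lesssim1/(\sqrt p\,\rho)\to0$, a second application of (14), now to $\tilde u$, gives
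$$
\langle\bar L,\bar L\rangle\le\exp\{\omega\|C\mu\|^2+o(1)\}=e^\alpha+o(1).
$$

Next, $a(u)^\top a_*$ has conditional mean $\|a_*\|^2+o(1)$. Its conditional variance is at most $2\|Ca_*\|^2/\rho\lesssim1/(p\rho)\to0$. In Case 2 we also have $\sum_ja_j(u)^2a_{*,j}^2\le\tau^2\|a_*\|^2\to0$ on $\mathcal G$. Hence $\mathbf 1_{\mathcal G}\langle L_{a(u)},L_{a_*}\rangle-e^\alpha\to0$ in conditional probability. The inner product is nonnegative, so
$$
\langle\bar L,L_{a_*}\rangle\ge e^\alpha-o(1).
$$

Finally, $\langle L_{a_*},L_{a_*}\rangle\le e^\alpha$. The three bounds show that $\bar L-L_{a_*}\to0$ in $L^2(F_0)$. The law of $h+\zeta$ given $x$ is therefore within $o(1)$ of $F_{a_*}$ in total variation.

**Step 5: from a tilt to a shift.** In Case 1, $F_{a_*}$ is exactly the law of $v+a_*+\zeta$. In Case 2, let $f_1\ge3\varphi/4$ and $f_2$ be the densities of $v_j^{a_*}+\zeta_j$ and $v_j+a_{*,j}+\zeta_j$. Let $\Delta_k$ be the difference between the $k$th moments of $v_j^{a_*}$ and $v_j+a_{*,j}$. Then $\Delta_1=0$ and $|\Delta_k|\le(k+1)|a_{*,j}|(2\tau)^{k-1}$.

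The Hermite expansion of a Gaussian mixture, as used by Cai and Low (2011), gives
$$
\int\frac{(f_1-f_2)^2}{f_1}\le\frac43\sum_{k\ge2}\frac{\Delta_k^2}{k!}\lesssim\tau^2a_{*,j}^2 .
$$
The sum over $j$ is $O(\tau^2)$, so the two product laws are within $o(1)$ in total variation.

We have shown that $(g+\xi,h+\zeta)$ is within $o(1)$ of $(u+\xi,\ v+\zeta+C\xi+Cu)$. Removing $Cu$ costs at most $\mathrm E\|Cu\|\le\sqrt\rho\,\|C\|_F\to0$. ∎
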